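# The Memory Cost of On-Demand Multi-level Trust for Additively Perturbed Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under multi-level trust, a data owner hands out differently perturbed copies of the same data, and no group of data miners should reconstruct the data better than its most trusted member. Li, Chen, Li and Zhang achieve this on demand with correlated Gaussian noise. Their algorithm keeps the noise of every earlier copy, which is $MN$ numbers for $M$ copies of $N$ entries.

We determine how far this storage can be reduced. In our setting the data is standard Gaussian, the noise is additive and independent of the data, and the requested noise powers lie in $(0,1]$. Public randomness is free. Colluding miners are computationally unbounded, and may lower their mean square error per entry by a small $\varepsilon$. For $M\ge2$, the optimal expected number of secret bits is

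$$N+\min\{MN,\ \varepsilon^{-1/2},\ N^{2/3}\varepsilon^{-1/3}\},$$

up to a factor $O(\log(N/\varepsilon))$ in each direction. Keeping everything is therefore nearly optimal once $\varepsilon\le 1/(M^2N(M+N))$. If the trust levels are declared in advance, $O((M+N)\log(N/\varepsilon))$ bits suffice.

## 1 Introduction

Li, Chen, Li and Zhang [1] introduced multi-level trust for additive perturbation. A miner at level $t$ receives $Y_t=X+Z_t$, where the noise $Z_t$ has power $t$ per entry. Miners who pool their copies mount a *diversity attack*. The defense in [1] is jointly Gaussian noise with the *corner-wave* covariance $\min(s,t)$. Every noisier copy is then a perturbation of a cleaner one, so pooling gains nothing.

Consider two ways in which an agency might use this defense.

- It announces $M$ trust levels, and later serves each miner who qualifies for one.
- It fixes no levels, and negotiates a new one with each of $M$ miners.

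The second is the on-demand setting of [1]. In both cases the agency must remember something about its noise, since two independent answers at the same level could be averaged. What it remembers must also stay secret. We ask how many bits this takes.

### 1.1 Contributions

All results concern standard Gaussian data, data-independent additive noise, free public randomness, and arbitrary attacks measured by mean square error. Section 3 gives the model.

- We determine the optimal secret memory, up to logarithmic factors, as a function of $M$, $N$ and the permitted privacy loss $\varepsilon$ (Theorem 1).
- We separate the two scenarios above. For a suitable polynomially small $\varepsilon$, about $M+N$ bits suffice in the first, while the second needs about $MN$ (Corollary 1).
- We construct a non-Gaussian noise process that serves any number of requests. For fixed $N$, its memory grows as $\varepsilon^{-1/3}\log(1/\varepsilon)$, and the exponent $1/3$ is optimal.

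### 1.2 Related Work

The on-demand algorithm of [1] has a stated space complexity of $O(M^2+N^2)$. This counts covariance matrices, and the earlier noise is supplied as an input. The analysis in [1] covers linear attacks and lists nonlinear ones as future work.

Brownian noise was later used for gradual release under differential privacy [3], [4]. The closest work to ours is by Andersson et al. [5]. They serve levels in arbitrary order without a covariance matrix, but still keep the earlier releases. Wang et al. [6] treat further noise families, and Xiao et al. [2] give a space-efficient algorithm for retention replacement. We know of no published memory lower bound for on-demand Gaussian perturbation.

The randomness consumed by private mechanisms is studied in [7], [8], [9], and the space needed for private streaming in [10]. Those papers do not address the state that keeps on-demand copies consistent.

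We borrow several ideas. Replacing a Gaussian vector by an entry of a public list is Wyner's soft covering [11]. It has been applied to diffusion steps in image compression [12], [13]. Our new noise is a normal martingale with state-dependent jumps, in the spirit of the Azéma martingales [14]. Our lower bound can be read as a quantitative form of Lévy's characterization of Brownian motion, and it uses a lemma and an iteration due to Zhai [15].

### 1.3 Paper Layout

Section 2 collects known facts, and Section 3 formulates the problem. Section 4 explains the main ideas on a single entry. Section 5 states the lower bound and the algorithms, and Section 6 concludes. Proofs are in the appendices.

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm of a vector or tensor, $\|A\|_p=(E|A|^p)^{1/p}$, and $\|\cdot\|_{\rm tr}$ for the trace norm. The quadratic Wasserstein distance is $\mathcal W_2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants. We put $v_t=1+t$.

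### 2.1 Least Squares Estimation

Let $X\sim\mathcal N(0,I_N)$ be independent of $(Z,V)$, and let $Y=X+Z$ have conditional density $p(\cdot|V)$. Write $\mathrm{mmse}(X|Y,V)=E|X-E[X|Y,V]|^2$. Differentiating the density gives

$$E[X|Y,V]=-\nabla\log p(Y|V),\qquad \mathrm{mmse}(X|Y,V)=N-E|\nabla\log p(Y|V)|^2. \tag{1}$$

For $t\ge0$, let $r=E[X|Y,V]-Y/v_t=E[tX-Z\,|\,Y,V]/v_t$. By orthogonality, $E|X-Y/v_t|^2=\mathrm{mmse}(X|Y,V)+E|r|^2$. Hence

$$\mathrm{mmse}(X|Y,V)=\frac{Nt}{v_t}-\frac{Nt-E|Z|^2}{v_t^2}-E|r|^2. \tag{2}$$

### 2.2 Three Gaussian Inequalities

**Fact 1** (Gross [16] and Talagrand [17]). Every smooth positive density $p$ with finite second moment satisfies
$$\mathcal W_2(p,\mathcal N(0,vI))^2\le v^2\int p(y)\,|\nabla\log p(y)+y/v|^2\,dy .$$

**Fact 2** (rate distortion [18]). If $\Gamma\sim\mathcal N(0,\sigma^2I_d)$ and $E|\Gamma-\hat\Gamma|^2\le\theta d\sigma^2$, then $I(\Gamma;\hat\Gamma)\ge\frac d2\log_2(1/\theta)$.

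**Fact 3** (Zhai [15, Lemma 1.6]). Let $\zeta\in\mathbb R^k$ have mean zero and covariance $hI$, with $|\zeta|\le\beta$. Let $G_j\sim\mathcal N(0,jhI)$ be independent of $\zeta$. If $j\ge5\beta^2/h$, then $\mathcal W_2(G_j,G_{j-1}+\zeta)\le5\sqrt k\,\beta/j$.

## 3 Problem Formulation

### 3.1 Problem Settings

The data is $X\sim\mathcal N(0,I_N)$, where $N$ counts all entries of the whitened table. Up to $M$ requests arrive one at a time. Each names a level in $(0,1]$, and levels may repeat.

A *generator* has a public random string $\Pi$ and a secret *state*, encoded by a binary prefix code. On a request, it reads $\Pi$, the levels requested so far, its state and fresh randomness. It produces a noise vector $Z$ and a new state, and the miner receives $X+Z$. As in [1], the noise is independent of $X$.

The *memory* of a generator is the supremum, over request sequences and times, of the expected length of its state. Running time and temporary workspace are not charged.

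### 3.2 Threat Model

An adversary holds a set $S$ of copies. It knows $\Pi$, the levels and the generator, and may use any estimator. Our lower bound does not cover computationally bounded adversaries, against whom a pseudorandom function could replace stored noise.

### 3.3 Privacy Goal

A generator is *$\varepsilon$-private* if two conditions hold for every fixed sequence of at most $M$ requests.

- **Utility.** The noise of each copy at level $t$ satisfies $E|Z|^2\le Nt$.
- **Privacy.** For every nonempty set $S$ of copies with smallest level $t$,
$$\frac1N\,\mathrm{mmse}(X\,|\,Y_S,\Pi)\ \ge\ \frac{t}{1+t}-\varepsilon. \tag{3}$$

With real-valued storage, the corner-wave scheme meets both conditions with $\varepsilon=0$. We write $\mathrm{Mem}(M,N,\varepsilon)$ for the infimum of the memory of $\varepsilon$-private generators.

## 4 Case Study

This section takes $N=1$. It gives intuition only, and no proof depends on it.

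### 4.1 Two False Starts

**Keeping only the covariance.** Let $g_1,g_2$ be standard Gaussians and let $\Omega$ be Cauchy with scale $1/2$, all independent. Put
$$Z_t=\sqrt t\,\big(g_1\cos(\Omega\ln t)+g_2\sin(\Omega\ln t)\big).$$
Each $Z_t$ is $\mathcal N(0,t)$, and $EZ_sZ_t=\sqrt{st}\,e^{-|\ln(t/s)|/2}=\min(s,t)$. Three stored numbers thus meet the goal of [1] against linear attacks. However, given $\Omega$, three copies at distinct levels almost surely determine $X$. A useful account of memory must allow nonlinear attacks.

**Changing the noise rarely.** Store Brownian motion at $n$ equally spaced levels, and round each request without bias. The privacy loss has order $n^{-2}$. A compound Poisson noise with $n$ jumps has fourth cumulant of order $1/n$, which points to the same loss. One might conclude that $\varepsilon^{-1/2}$ stored numbers are necessary, but fewer suffice.

### 4.2 Proposed Solution

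Split the levels into $n$ blocks. In the first half of each block, use symmetric jumps. In the second half, direct every jump against the displacement of the first half, and add a drift that keeps the mean zero.

This *recoil* contributes a negative fourth cumulant, which we tune to cancel the positive one. The main remaining error is the third moment of one unfinished block. It has order $n^{-3/2}$, so the privacy loss has order $n^{-3}$.

## 5 Solution to General Cases

Put $L=\log(N/\varepsilon)$ and
$$B=N+\min\{MN,\ \varepsilon^{-1/2},\ N^{2/3}\varepsilon^{-1/3}\}.$$

**Theorem 1.** *There is an absolute constant $\varepsilon_0>0$ such that, in the model of Section 3, for all $N\ge1$, $M\ge2$ and $0<\varepsilon\le\varepsilon_0$,*
$$B/L\ \lesssim\ \mathrm{Mem}(M,N,\varepsilon)\ \lesssim\ BL.$$

*Proof.* See Appendix G. ∎

We assume $0<\varepsilon\le\varepsilon_0$ from now on.

### 5.1 The Lower Bound

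Fix an $\varepsilon$-private generator. Each of its copies must look Gaussian, even to someone who knows the differences between that copy and the noisier ones.

**Lemma 1.** *Fix a request sequence, and let $Y$ be a copy at level $t$. Let $V$ be a function of $\Pi$ and of the differences $Y'-Y$, where $Y'$ ranges over copies of level at least $t$.*

1. *We have $Nv_t-4\varepsilon N\le E|Y|^2\le Nv_t$.*
2. *On an enlarged probability space, $Y=G+\rho$, where $G\sim\mathcal N(0,v_tI)$ is independent of $V$ and $E|\rho|^2\le4\varepsilon N$.*
3. *Any other copy $Y'$ at level $t$ satisfies $E|Y-Y'|^2\le16\varepsilon N$.*

*Proof.* See Appendix A. ∎

Let $m,K$ be powers of two, and put $n=mK$ and $h=1/(2n)$. Cut $[\frac12,1]$ into $m$ equal *coarse intervals* with endpoints $t_0<\dots<t_m$. Cut each of them into $K$ *cells* of length $h$. Assume $M\ge2(m+1)+\log_2K$.

The *run* of a cell $[s,s+h]$ first requests $t_0,\dots,t_m$. It then repeatedly requests the midpoint of the current interval containing the cell, until it reaches the cell. Let $\xi=Y_{s+h}-Y_s$ in this run. We write $\operatorname{avg}$ for the average over the $n$ cells.

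Different cells have different runs. However, the runs of the two cells adjacent to $s$ coincide until $s$ and all $t_j$ have been requested. The generator cannot see future requests, so its answers up to that point have the same law in both runs. We call this property *consistency*.

The next lemma says that large jumps carry little of the noise power.

**Lemma 2.** *Let $\Lambda=C_0\log(1/\varepsilon)$ for a large absolute constant $C_0$. Suppose that $0<\delta\le1$, $n\ge N$, and*
$$\Lambda^2\varepsilon\le\delta^2\min\{h^2,\ N^2h^3\}. \tag{4}$$
*Then the run of each cell has a random vector $\xi^*$ such that*
$$\operatorname{avg}E|\xi-\xi^*|^2\lesssim\delta Nh,\qquad \operatorname{avg}E|\xi^*|^4\lesssim N^2h^2/\delta.$$

*Proof.* See Appendix B. ∎

**Theorem 2.** *There are absolute constants $\delta,C_1>0$ with the following property. If $M\ge2(m+1)+\log_2K$, $n\ge N$, and (4) holds, then the memory is at least $km$ for every integer $1\le k\le\min\{N,K/C_1\}$.*

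*Proof.* See Appendix C. ∎

*Remark.* No run requests all $n$ levels. It is enough that any cell could be reached with $\log_2K$ further requests. This possibility forces the coarse increments, which have already been released, to behave like sums of $K$ small isotropic steps.

### 5.2 Three Generators

**Algorithm 1: Keep every copy.**

1. Put $U=\lceil C/\varepsilon\rceil$ for a large constant $C$. Round each level down to a multiple of $1/U$.
2. Let the noise coordinates be independent simple random walks with steps $\pm U^{-1/2}$, indexed by these multiples.
3. Store the walks at the requested levels. Sample each new value conditionally on the stored ones.

The other two generators use a *block process* $W_\tau$, $0\le\tau\le1$. Such a process has a finite, possibly random, schedule of times. At each of these times it *draws* an independent $\mathcal N(0,I_N)$ vector. Time is split into fixed blocks. The motion within a block up to time $\tau$ depends only on the schedule up to $\tau$ and on the draws made in that block up to $\tau$.

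The noise at level $t$ is $Z_t=W_1-W_{1-t}$. Let $F_t$ be the schedule and the draws up to time $1-t$. Every copy at a level of at least $t$ is a function of $(Y_t,F_t)$.

To store a draw cheaply, we let $\Pi$ contain, for each $i$, a list of $Q$ independent $\mathcal N(0,I_N)$ vectors. The $i$th draw is a uniformly chosen entry of the $i$th list, and only its index is kept. This does not change the law of $W$.

**Lemma 3.** *Let $J$ be the number of draws. Let $p_0$ be the probability that the increment of $W$ over some block has squared norm above $\ell$. Then*
$$\mathrm{mmse}(X|Y_t,F_t)-\mathrm{mmse}(X|Y_t,F_t,\Pi)\lesssim N\Big(\sqrt{p_0\,EJ^2}+EJ\sqrt{e^{\ell}/Q}\Big)^{1/2}.$$

*Proof.* See Appendix D. ∎

**Algorithm 2: Rounded grid.**

1. Use blocks of length $h=1/\lceil\max\{N,\varepsilon^{-1/2}\}\rceil$. In each block, $W$ moves by $\sqrt h$ times one draw. Store the list indices.
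2. Let $\omega$ be public and uniform on $[0,1)$. Answer level $t$ with the noise at level $h\lfloor t/h+\omega\rfloor$.

For the third generator, let $P$ be Poisson with mean $\lambda$, and let $g\sim\mathcal N(0,I_N)$. Choose $\lambda$ so that
$$E\sqrt P\cdot E|g|=\frac{N^2+2N-1}{2N}. \tag{5}$$
A solution exists by continuity. Equation (5) forces $1\le E\sqrt P\asymp\sqrt N$, so $\lambda\asymp N$.

**Algorithm 3: Recoil** (for $N\le\varepsilon^{-1/4}$).

1. Use blocks of length $H=1/\lceil C(N\varepsilon)^{-1/3}\rceil$ for a large constant $C$. Put $\kappa=\sqrt{H/(2\lambda)}$. Jump times form a Poisson process of rate $2\lambda/H$, and each jump uses one draw $g$.
2. In the first half of a block, each jump is $\kappa g$. Let $\Delta'$ be the sum of these jumps.
3. Put $u=-\Delta'/|\Delta'|$. If $\Delta'=0$, use one more draw to choose a uniform unit vector $u$.
4. In the second half, each jump is $\kappa(u+g-\langle g,u\rangle u)$. Add a constant drift whose total over this half is $-\kappa\lambda u$.
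5. Round levels down to multiples of $1/U$, where $U$ is the least multiple of $2/H$ above $3/\varepsilon$. For each draw, store its list index and the interval of length $1/U$ in which it occurs.

The analysis of Algorithm 3 uses the *defect* of a centered vector $\zeta$ with covariance $\sigma^2I$, independent of $X$:
$$d(\zeta)=\big\|E[\sigma^2X-\zeta\,|\,X+\zeta]\big\|_2 .$$

**Lemma 4.** *Let $\sigma^2\le H\le\min\{1/N,1/2\}$. Suppose that the law of $\zeta$ is invariant under all orthogonal maps fixing a unit vector $e$. Suppose also that, for every $q\ge1$,*
$$\|\langle\zeta,e\rangle\|_q\le C_q\sqrt H,\qquad \big\||\zeta|^2-N\sigma^2\big\|_q\le C_q\sqrt N H. \tag{6}$$
*Then $d(\zeta)\lesssim H^{3/2}$. If the law is invariant under all orthogonal maps and $E|\zeta|^4=N(N+2)\sigma^4$, then $d(\zeta)\lesssim H^3$. Here the implied constants depend only on the $C_q$.*

*Proof.* See Appendix E. ∎

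### 5.3 Space Complexity

**Theorem 3.** *With a suitable list size $Q$, the three algorithms are $\varepsilon$-private and have the following memory.*

| Generator | Restriction | Number of requests | Memory in bits |
|---|---|---|---|
| Algorithm 1 | none | $M$ | $O(MNL)$ |
| Algorithm 2 | none | unlimited | $O((N+\varepsilon^{-1/2})L)$ |
| Algorithm 3 | $N\le\varepsilon^{-1/4}$ | unlimited | $O(N^{2/3}\varepsilon^{-1/3}L)$ |

*Proof.* See Appendix F. ∎

**Corollary 1.** *Let $M\ge2$ and $\varepsilon\le\min\{\varepsilon_0,\ 1/(M^2N(M+N))\}$. Every $\varepsilon$-private generator needs $\Omega(MN/\log(MN))$ bits. If requests are confined to $M$ levels declared in advance, then $O((M+N)L)$ bits suffice for every $\varepsilon\le\varepsilon_0$.*

*Proof.* See Appendix G. ∎

*Remark.* For $M=N$ and $\varepsilon=N^{-4}/2$, the freedom to choose levels on demand raises the memory from nearly linear to nearly quadratic in $N$.

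## 6 Conclusion and Future Work

For Gaussian data and data-independent noise, we have determined the secret memory of on-demand multi-level trust up to logarithmic factors. Keeping all earlier noise, as in [1], is nearly optimal when the permitted loss is small enough. For larger losses, rounding is nearly optimal in high dimension, and recoil in low dimension.

The logarithmic factors remain open. Our upper bounds control average square error for Gaussian data, and we make no claim for other data distributions or for differential privacy. Algorithms 2 and 3 also use large public lists, which a practical implementation would need to shorten.

## Appendix A: Proof of Lemma 1

The pair $(Y,V)$ is a function of $\Pi$ and of the copies at levels at least $t$. Also, $X$ is independent of $(Z,V)$. So (2) and (3) give
$$E|r|^2+\frac{Nt-E|Z|^2}{v_t^2}\le\varepsilon N .$$
Both terms are nonnegative and $v_t\le2$, which proves part 1.

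By (1), $-r=\nabla\log p(Y|V)+Y/v_t$. Apply Fact 1 conditionally on $V$, and sample $G$ given $(Y,V)$ from an optimal coupling. This proves part 2.

For part 3, take $V=Y'-Y$. Both $Y/v_t$ and $Y'/v_t$ are within $\sqrt{\varepsilon N}$ of $E[X|Y,Y']$ in $L^2$. ∎

## Appendix B: Proof of Lemma 2

Put $\eta=\sqrt{\Lambda N\varepsilon}$ and $\chi=\sqrt{\Lambda N}\,\eta$. The hypotheses give
$$\eta\le\delta\sqrt N h,\qquad \chi\le\min\{Nh,\ N^2h^{3/2}\},\qquad Nh\le\tfrac12. \tag{7}$$

**Step 1: Clipping.** Let $\bar Y=Y$ if $|Y|^2\le\Lambda N$, and $\bar Y=0$ otherwise.

Let $G\sim\mathcal N(0,vI)$ with $v\le2$. For large $C_0$, the event $|G|^2>\Lambda N/4$ contributes $O(\varepsilon N^j)$ to $E|G|^{2j}$ for $j=0,1,2$. So any event of probability $O(\varepsilon)$ contributes $O(\varepsilon(\Lambda N)^j)$. Lemma 1 and Markov's inequality now give
$$\Pr(\bar Y\ne Y)\lesssim\varepsilon,\qquad\|\bar Y-Y\|_2\lesssim\eta.$$

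Let $V$ list the differences between $Y$ and at most two copies of higher level. Let $\bar V$ be the same list for the clipped copies. Then $\Pr(V\neq\bar V)\lesssim\varepsilon$.

The Gaussian of Lemma 1 is independent of $V$. Its joint law with $\bar V$ is therefore within total variation $O(\varepsilon)$ of the product of the marginals. A maximal coupling given $\bar V$ makes it independent of $\bar V$, and changes it with probability $O(\varepsilon)$. Thus
$$\bar Y=G+\rho,\qquad G\sim\mathcal N(0,v_tI)\text{ independent of }\bar V,\qquad \|\rho\|_2\lesssim\eta,\qquad \big\||\rho|^2\big\|_2\lesssim\chi. \tag{8}$$
The last bound holds because $|\rho|\le2\sqrt{\Lambda N}$ unless $|G|^2>\Lambda N$.

Next, let $s<b$ be levels in one run, and let $D=Y_b-Y_s$. We have $E|D|^2=E|Y_b|^2-E|Y_s|^2-2E\langle D,Y_s\rangle$. By Lemma 1,
$$\big|E|D|^2-N(b-s)\big|\le4\varepsilon N+4\sqrt{\varepsilon N}\,\|D\|_2.$$
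It follows that
$$\|\bar Y_b-\bar Y_s\|_2=\sqrt{N(b-s)}+O(\eta). \tag{9}$$

Clipping changes $\xi$ by a vector of mean square $O(\eta^2)=O(\delta Nh)$. It therefore suffices to prove the lemma for clipped copies. We drop the bars.

**Step 2: Windows.** Let $w$ be the power of two with $N\le w<2N$. Partition $[\frac12,1]$ into *windows* of $w$ cells, each of length $H=wh$.

The run of any cell in a window $[a,b]$ requests both $a$ and $b$. It does so before requesting any interior point of the window other than the $t_j$. By consistency, for an interior grid point $s$, the law of $(Y_s,Y_b)$ is the same in the runs of both adjacent cells. At a boundary between windows, the same is true of $Y_s$. This justifies the telescoping sums below.

Put $D_s=Y_b-Y_s$. For the cell $[s,s+h]$, write $D=D_{s+h}$, so that $D_s=D+\xi$. By (9), $\|D_s\|_2\lesssim\sqrt{NH}$ and $\|\xi\|_2\lesssim\sqrt{Nh}$.

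**Step 3: Increments of the squared distance.** Define
$$A_s=|Y_s|^2-Nv_s,\qquad S_s=A_s+2\langle D_s,Y_s\rangle,\qquad q=|\xi|^2-Nh+2\langle D,\xi\rangle .$$
We claim that
$$\operatorname{avg}Eq^2\lesssim N^2h^2. \tag{10}$$

Since $S_s=|Y_b|^2-|D_s|^2-Nv_s$, we have $S_{s+h}=S_s+q$. Apply (8) to $Y_s$, with $G$ independent of $(D,\xi)$. Then
$$S_s=\big(|G|^2-Nv_s+2\langle D_s,G\rangle\big)+\langle\rho,\,2Y_b-\rho\rangle .$$
The first term has mean zero given $(D,\xi)$. The second has $L^2$ norm $O(\chi)$. Hence
$$ES_{s+h}^2-ES_s^2=Eq^2+2EqS_s\ge\tfrac12Eq^2-O(N^2h^2).$$
Summing over a window gives
$$\tfrac12\sum Eq^2\le EA_b^2-EA_a^2-4T+O(wN^2h^2), \tag{11}$$
where $T=E[A_a\langle D_a,Y_a\rangle]+E\langle D_a,Y_a\rangle^2$.

To estimate $T$, write $Y_a=G+\rho$ with $G$ independent of $D_a$. Then $A_a=A_G+\alpha$, where $A_G=|G|^2-Nv_a$ and $\alpha=\langle\rho,2Y_a-\rho\rangle$. Independence gives
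$$E[A_G\langle D_a,G\rangle]=0,\qquad E\langle D_a,G\rangle^2=v_aE|D_a|^2,\qquad \big\|A_G|D_a|\big\|_2\lesssim\sqrt N\sqrt{NH}.$$
Also, $\|\alpha\|_2$ and $\|\langle D_a,\rho\rangle\|_2$ are $O(\chi)$. Expand $T$, apply Cauchy–Schwarz to the remaining terms, and use (9). By (7), the result is
$$T=v_aNH+O(\chi\sqrt{NH}+\chi^2)=v_aNH+O(wN^2h^2).$$
The same decomposition gives, at every grid point $s$,
$$EA_s^2=2Nv_s^2+O(\sqrt N\chi+\chi^2)=2Nv_s^2+O(N^2h).$$

Now sum (11) over all windows. The terms $EA_s^2$ telescope, and the main terms nearly cancel:
$$2N(v_1^2-v_{1/2}^2)-4NH\sum_av_a=NH\lesssim N^2h.$$
So the sum of $Eq^2$ over all $n=1/(2h)$ cells is $O(N^2h)$. This proves (10).

**Step 4: Increments in the radial direction.** Let $p_s$ be the projection of $D_s$ onto the centered ball of radius $R=\sqrt{NH/\delta}$. Put
$$\psi_s=E\big[\langle p_s,Y_s\rangle^2-v_s|p_s|^2\big].$$
Fix a cell, write $p=p_{s+h}$, and let $Y_s=G+\rho$ with $G$ independent of $(D,\xi)$. Then
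$$\psi_{s+h}=E\langle p,\xi\rangle^2-hE|p|^2+2E\langle p,\xi\rangle\langle p,\rho\rangle+E\big[2\langle p,G\rangle\langle p,\rho\rangle+\langle p,\rho\rangle^2\big],$$
$$\psi_s=E\big[2\langle p_s,G\rangle\langle p_s,\rho\rangle+\langle p_s,\rho\rangle^2\big].$$
Projection is a contraction, so $|p-p_s|\le|\xi|$. The two bracketed expectations therefore differ by $O(R\sqrt{Nh}\,\eta+R^2\eta^2)$. By (7) and $R\ge N\sqrt h$, this is $O(R^2h)$.

We also have $2\langle p,\xi\rangle\langle p,\rho\rangle\ge-\frac12\langle p,\xi\rangle^2-2R^2|\rho|^2$. Consequently
$$\tfrac12E\langle p,\xi\rangle^2\le\psi_{s+h}-\psi_s+O(R^2h).$$
At the ends of a window, $\psi_b=0$ and $|\psi_a|\lesssim R^2\eta\le wR^2h$. Summing over each window gives
$$\operatorname{avg}E\langle p,\xi\rangle^2\lesssim R^2h\lesssim N^2h^2/\delta. \tag{12}$$

**Step 5: Conclusion.** Let $\xi^*=\xi\,\mathbf 1\{|D|\le R\}$. When $|D|\le R$, we have $|\xi|^2=q+Nh-2\langle p,\xi\rangle$. So (10) and (12) give the fourth moment bound.

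For the other bound, use (8) to write $Y_{s+h}=G'+\rho'$ with $G'$ independent of $D$. Then $\xi+G=G'+\rho'-\rho$. Take squared norms and condition on $D$. This shows that $E[|\xi|^2\,|\,D]-Nh$ has $L^1$ norm $O(\sqrt N\eta)=O(\delta Nh)$. Since $\Pr(|D|>R)\lesssim\delta$, we get $E|\xi-\xi^*|^2\lesssim\delta Nh$. ∎

## Appendix C: Proof of Theorem 2

Implied constants in this appendix do not depend on $\delta$.

**Step 1: Conditional moments.** Let $\Theta$ be a uniformly random $k\times N$ matrix with orthonormal rows, independent of everything else. Define
$$V_s=\big(\Pi,\ \Theta,\ (Y_{t_j}-Y_s)_{j:\,t_j>s}\big).$$
Fix a cell, and write $V=V_{s+h}$. Applying Lemma 1 at both endpoints gives $\xi+G=G'+\rho'-\rho$. Here $G$ is independent of $(V,\xi)$, and $G'$ is independent of $V$. Comparing conditional first and second moments yields
$$E\big|E[\xi|V]\big|^2\lesssim N\varepsilon,\qquad E\big\|E[\xi\xi^T|V]-hI\big\|_{\rm tr}\lesssim N\sqrt\varepsilon .$$

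For fixed $z$, we have $E|\Theta z|^2=\frac kN|z|^2$ and $E|\Theta z|^4\le3(\frac kN)^2|z|^4$. Splitting a symmetric matrix $A$ into positive and negative parts gives $E\|\Theta A\Theta^T\|_{\rm tr}\le\frac kN\|A\|_{\rm tr}$. By (4), the vector $x=\Theta\xi$ therefore satisfies
$$E\big|E[x|V]\big|^2\lesssim\delta^2kh^2,\qquad E\big\|E[xx^T|V]-hI\big\|_{\rm tr}\lesssim\delta kh. \tag{13}$$

Put $\beta=\sqrt{kh}/\delta$ and $x^\circ=x\,\mathbf 1\{|x|\le\beta\}$. Pointwise,
$$|x-x^\circ|^2\le4|x-\Theta\xi^*|^2+16|\Theta\xi^*|^4/\beta^2 .$$
So Lemma 2 gives
$$\operatorname{avg}E|x-x^\circ|^2\lesssim\delta kh. \tag{14}$$

**Step 2: Gluing the runs.** The variable $V_s$ is a function of $V_{s+h}$ and $\xi$. By consistency, it has the same law in the runs of both cells adjacent to $s$.

Build a Markov chain downward from $V_1=(\Pi,\Theta)$. At each cell, sample $\xi$ from its conditional law given $V_{s+h}$ in that cell's run, and compute $V_s$. By induction, each pair $(V_{s+h},\xi)$ has the same law in the chain as in its run. Hence (13) and (14) hold in the chain. By the Markov property, conditioning on $V$ may there be replaced by conditioning on the whole past.

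Let $\Delta_j$ be the sum of the vectors $\xi$ in the $j$th coarse interval. The final state $V_{1/2}$ has the correct law. So $(\Pi,\Theta,\Delta_1,\dots,\Delta_m)$ has the same law as in a real execution with $\Delta_j=Y_{t_j}-Y_{t_{j-1}}$.

**Step 3: An exact martingale.** Let $\mu$ and $\Sigma$ be the conditional mean and covariance of $x^\circ$. Let $f(z)=\min\{1,\sqrt{h/z}\}$, with $f(0)=1$. With a fresh vector $\varsigma$ of independent uniform signs, put
$$\zeta=f(\Sigma)(x^\circ-\mu)+(hI-\Sigma)_+^{1/2}\varsigma .$$
Given the past, $\zeta$ has mean zero and covariance $hI$. Also, $|\zeta|\le3\beta$.

Diagonalizing $\Sigma$ shows that the conditional mean square of $\zeta-(x^\circ-\mu)$ is at most $\|\Sigma-hI\|_{\rm tr}$. Moreover,
$$\|\Sigma-hI\|_{\rm tr}\le\|E[xx^T|V]-hI\|_{\rm tr}+3E[|x-x^\circ|^2|V]+2|E[x|V]|^2 .$$
By (13) and (14), the martingale differences $x-E[x|V]-\zeta$ have average mean square $O(\delta kh)$. By (13), the sum of $E[x|V]$ over a coarse interval has mean square $O(K^2\delta^2kh^2)=O(\delta kKh)$.

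Let $\Xi_j$ be the sum of the vectors $\zeta$ in the $j$th coarse interval. Orthogonality of martingale differences gives
$$\sum_jE|\Theta\Delta_j-\Xi_j|^2\lesssim\delta\,mkKh. \tag{15}$$

**Step 4: Gaussian approximation.** Condition on the past before a coarse interval, and call its steps $\zeta_1,\dots,\zeta_K$. Let $T_i=\zeta_1+\dots+\zeta_{K-i}+G_i$, where $G_i\sim\mathcal N(0,ihI_k)$ is independent of the steps.

Put $i_0=\lceil45\beta^2/h\rceil$. Then $i_0\ge k$, and $i_0\le K$ if $C_1$ is large enough in terms of $\delta$. For $i>i_0$, apply Fact 3 conditionally on the first $K-i$ steps. It gives $\mathcal W_2(T_{i-1},T_i)\le15\sqrt k\beta/i$. We also have $\mathcal W_2(T_0,T_{i_0})\le\sqrt{2i_0hk}$. Therefore
$$\mathcal W_2(T_0,T_K)^2\lesssim k\beta^2\Big(1+\log\frac Kk\Big)^2=kKh\cdot\frac{k}{\delta^2K}\Big(1+\log\frac Kk\Big)^2.$$
For large $C_1$, the right side is at most $\delta kKh$.

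Apply these couplings to one coarse interval after another. We obtain $\Gamma_j\sim\mathcal N(0,KhI_k)$, each independent of everything before its interval. Thus $\Gamma=(\Gamma_j)_j$ is $\mathcal N(0,KhI_{km})$ and is independent of $(\Pi,\Theta)$. By (15),
$$\sum_jE|\Theta\Delta_j-\Gamma_j|^2\lesssim\delta\,mkKh.$$

**Step 5: Reading the state.** In a real execution, request $t_0,\dots,t_m$, and let $\mathsf s$ be the resulting state. Sample $\Gamma$ from its conditional law given $(\Pi,\Theta,\Delta_1,\dots,\Delta_m)$ in the chain. Then request the same levels again, obtaining increments $\hat\Delta_j$.

By part 3 of Lemma 1, $E|\Theta(\Delta_j-\hat\Delta_j)|^2\le64k\varepsilon\lesssim\delta kKh$. For a small absolute constant $\delta$, it follows that
$$\sum_jE|\Gamma_j-\Theta\hat\Delta_j|^2\le\tfrac14mkKh.$$
The $\hat\Delta_j$ are computed from $\Pi$, $\mathsf s$ and fresh randomness. Fact 2 and data processing give
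$$km\le I(\Gamma;\Pi,\Theta,\mathsf s)=I(\Gamma;\mathsf s\,|\,\Pi,\Theta).$$
The right side is at most the entropy of $\mathsf s$, and hence at most its expected length. ∎

## Appendix D: Proof of Lemma 3

In *hybrid* $i$, a draw comes from its list if its index is at most $i$ or if it occurs by time $1-t$. All other draws are fresh. Every hybrid has the same law of $W$ and the same law of $(F_t,\Pi)$.

In hybrid 0, $(X,Y_t)$ is independent of $\Pi$ given $F_t$. The estimation error there is thus $\mathrm{mmse}(X|Y_t,F_t)$. As $i\to\infty$, the hybrids converge to the real generator in total variation.

Compare hybrids $i-1$ and $i$. Condition on the schedule, the first $i-1$ draws, and all lists except the $i$th. The hybrids differ only if draw $i$ exists and occurs after time $1-t$.

In that case, let $\Delta$ be the increment over the block of draw $i$. The history $F_t$ is fixed by the conditioning. The copy $Y_t$ equals $X+\Delta$ plus a term independent of $X$, $\Delta$ and the $i$th list.

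Let $\gamma$ be the standard Gaussian measure, and put
$$f_c(y)=E\big[e^{\langle y,\Delta\rangle-|\Delta|^2/2}\,\mathbf 1\{|\Delta|^2\le\ell\}\ \big|\ \text{draw } i\text{ equals }c\big].$$
Then $\|f_c\|_{L^2(\gamma)}^2\le e^\ell$. So the average of $f_c$ over the $Q$ list entries is within $\sqrt{e^\ell/Q}$ of its mean, in expected $L^1(\gamma)$ distance. The conditional total variation between the two laws of $(Y_t,F_t,\Pi)$ is therefore at most $\sqrt{e^\ell/Q}$ plus the conditional probability that $|\Delta|^2>\ell$.

Sum over $i$ and apply Cauchy–Schwarz. The laws of $(Y_t,F_t,\Pi)$ in hybrid 0 and in the real generator differ by at most $\sqrt{p_0EJ^2}+EJ\sqrt{e^\ell/Q}$.

It remains to pass to estimation error. If $p$ is the density of $Y=X+Z$ with $Z$ independent of $X$, then
$$\frac{\nabla^2\sqrt p}{\sqrt p}(Y)=\tfrac12E\big[|X|^2-N\,\big|\,Y\big]-\tfrac14\big|E[X|Y]\big|^2,$$
where $\nabla^2$ is the Laplacian. Hence $\|\nabla^2\sqrt p\|_{L^2(dy)}\lesssim N$. For two such densities $p$ and $\tilde p$, integration by parts gives
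$$\Big|\int\frac{|\nabla p|^2}{p}-\int\frac{|\nabla\tilde p|^2}{\tilde p}\Big|=4\Big|\int(\sqrt p-\sqrt{\tilde p})\,\nabla^2(\sqrt p+\sqrt{\tilde p})\Big|\lesssim N\sqrt{\mathrm{TV}(p,\tilde p)} .$$
Apply this conditionally on $(F_t,\Pi)$, and use (1) and Jensen's inequality. ∎

## Appendix E: Proof of Lemma 4

Let $\mathcal G$ be the event $|\zeta|^2\le2$. We have $N\sigma^2\le1$ and $\sqrt NH\le\sqrt H$. So (6) shows that $\Pr(\mathcal G^c)=O(H^j)$ for every fixed $j$. In particular, $\|(\sigma^2X-\zeta)\mathbf 1_{\mathcal G^c}\|_2\lesssim H^3$.

**Reduction to moments.** Relative to $\gamma$, the density of $X+\zeta$ is $f(y)=Ee^{\langle y,\zeta\rangle-|\zeta|^2/2}$. Jensen's inequality gives $f\ge e^{-1/2}$. Let $f_1$ be the same expectation restricted to $\mathcal G$. Let $f_0$ be the density obtained from $G\sim\mathcal N(0,\sigma^2I)$ in place of $\zeta$.

Put $\mathcal L\phi=\sigma^2y\phi-(1+\sigma^2)\nabla\phi$. Then $\mathcal Lf_0=0$, and
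$$E\big[(\sigma^2X-\zeta)\mathbf 1_{\mathcal G}\,\big|\,X+\zeta=y\big]=\mathcal Lf_1(y)/f(y).$$
Gaussian integration by parts gives $\int|y|^2\phi^2d\gamma\le2N\int\phi^2d\gamma+4\int|\nabla\phi|^2d\gamma$. Take $\phi=f_1-f_0$, use $N\sigma^4\le1$, and expand in Hermite polynomials. This yields
$$d(\zeta)^2\lesssim H^6+\int(\phi^2+|\nabla\phi|^2)\,d\gamma=H^6+\sum_{k\ge0}\frac{k+1}{k!}\Big|E[\zeta^{\otimes k}\mathbf 1_{\mathcal G}]-EG^{\otimes k}\Big|^2. \tag{16}$$

Write $\zeta=\alpha e+|\zeta_\perp|\theta$, where $\theta$ is uniform on the unit sphere of $e^\perp$ and independent of $(\alpha,|\zeta_\perp|)$. When $N=1$, the second term is absent. Primes will denote independent copies. For fixed $j$,
$$|E\theta^{\otimes2j}|^2=E\langle\theta,\theta'\rangle^{2j}=O(N^{-j}). \tag{17}$$

**Terms with $k\ge12$.** By (6) and (17), $\|\langle\zeta,\zeta'\rangle\|_{12}\lesssim\sqrt NH\le\sqrt H$. Hence
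$$|E[\zeta^{\otimes k}\mathbf 1_{\mathcal G}]|^2=E[\langle\zeta,\zeta'\rangle^k\mathbf 1_{\mathcal G}\mathbf 1_{\mathcal G'}]\lesssim2^kH^6.$$
For the Gaussian, $Ee^{z\langle G,G'\rangle}=(1-z^2\sigma^4)^{-N/2}$. So its odd moments vanish, and $|EG^{\otimes2j}|^2/(2j)!\le(N\sigma^4)^j\le H^j$. These terms contribute $O(H^6)$ to (16).

**Terms with $k<12$.** Removing $\mathbf 1_{\mathcal G}$ changes each tensor by $O(H^3)$. By symmetry and (17),
$$E\zeta^{\otimes k}=\sum_{2j\le k}E\Big[\alpha^{k-2j}\big(|\zeta_\perp|^2/\sqrt N\big)^j\Big]\,T_{k,j}.$$
The tensors $T_{k,j}$ have norm $O(1)$, and the same tensors appear for $G$.

Write $|\zeta_\perp|^2/\sqrt N=(N-1)\sigma^2/\sqrt N+\nu$. The constant term is at most 1. In every $L^q$, we have $\alpha=O(\sqrt H)$ and $\nu=O(H)$, both for $\zeta$ and for $G$.

The moments $E\alpha$, $E\alpha^2$ and $E\nu$ agree for the two laws. Every other nonconstant monomial $\alpha^i\nu^j$ that occurs has expectation $O(H^{3/2})$. So the tensors differ by $O(H^{3/2})$, which proves the first claim.

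Under full invariance, repeat the argument without an axis, taking $\nu=(|\zeta|^2-N\sigma^2)/\sqrt N$. Now $E\nu$ and $E\nu^2$ agree with their Gaussian values. Higher powers have expectation $O(H^3)$, which proves the second claim. ∎

## Appendix F: Proof of Theorem 3

Suppose that $Z=\sum_j\zeta_j$, where the $\zeta_j$ are independent and centered, with covariances $\sigma_j^2I$ and $\sum_j\sigma_j^2=t$. By the tower property, $\|E[\sigma_j^2X-\zeta_j\,|\,X+Z]\|_2\le d(\zeta_j)$. So (2) gives
$$\mathrm{mmse}(X|X+Z)\ge\frac{Nt}{1+t}-\Big(\sum_jd(\zeta_j)\Big)^2. \tag{18}$$
Also, rounding a level down by at most $1/U$ preserves utility and costs at most $1/U$ in (3).

**Algorithm 1.** The walks have independent increments, so a set of copies is no more informative than its cleanest member. For a scalar step $\zeta=\pm\sigma$ with $\sigma^2=1/U$,
$$\big|E[\sigma^2X-\zeta\,|\,X+\zeta=y]\big|=\big|\sigma^2y-(1+\sigma^2)\sigma\tanh(\sigma y)\big|\le\sigma^4(|y|+|y|^3).$$
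Thus $d(\zeta)\lesssim U^{-2}$. By (18), the loss per coordinate, including rounding, is at most $1/U+O(U^{-2})\le\varepsilon$. Each stored value takes $O(\log U)$ bits.

**Algorithm 2.** The rounded level $t'$ has mean $t$, so utility holds. Its variance is at most $h^2/4$. Given $\omega$ and the history, but not the lists, the estimation error is $Nt'/(1+t')$. The second derivative of $t/(1+t)$ is at least $-2$, so rounding loses at most $h^2/4\le\varepsilon/4$.

There are $J=1/h\lesssim N+\varepsilon^{-1/2}$ draws. Since $h\le1/N$, each block increment satisfies $Ee^{|\Delta|^2/4}\le2$. Hence $p_0\le2Je^{-\ell/4}$. By Lemma 3, suitable $\ell=O(L)$ and $\log Q=O(L)$ make the further loss at most $\varepsilon/2$ per entry. The state has $O(JL)$ bits.

**Algorithm 3.** The restriction on $N$ gives $NH\le1$ and $H\le\varepsilon^{1/4}$. In both halves of a block, a jump has second moment matrix $\kappa^2I$. The jump rate is $\kappa^{-2}$, and the drift cancels the mean. So $W$ is a martingale with conditional covariance $I$ per unit time.

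*The fourth moment of a block.* Let $\zeta$ be a centered compound Poisson vector with covariance $\sigma^2I$, mean jump count $\lambda$ and generic jump $z$. The cumulant formulas give
$$E|\zeta|^4=N(N+2)\sigma^4+\lambda E|z|^4,\qquad E[|\zeta|^2\zeta]=\lambda E[|z|^2z].$$
In the first half, $E|z|^4=\kappa^4(N^2+2N)$. In the second half, given $u$,
$$E|z|^4=\kappa^4(N^2+2N-2),\qquad E[|z|^2z]=\kappa^3Nu.$$
Let $\Delta''$ be the increment over the second half. Expand $|\Delta'+\Delta''|^4$, using $\langle\Delta',u\rangle=-|\Delta'|$ and $E|\Delta'|=\kappa E\sqrt P\,E|g|$. This gives
$$E|\Delta'+\Delta''|^4=N(N+2)H^2+\lambda\kappa^4\Big(2(N^2+2N-1)-4N\,E\sqrt P\,E|g|\Big).$$
The last term vanishes by (5).

*The rest of a block.* Condition on the history up to any time in a block, including its start. The remaining increment is $\zeta=\zeta_1+\zeta_2$, where
$$\zeta_1=\kappa\sqrt{P_1}\,g_1,\qquad\zeta_2=\kappa\sqrt{P_2}\,\big(g_2-\langle g_2,u\rangle u\big)+\kappa(P_2-\lambda_2)u .$$
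Here $P_i$ is Poisson with mean $\lambda_i\le\lambda$, each $g_i$ is standard Gaussian, and these four variables are independent. The vector $u$ is independent of $(P_2,g_2)$.

The law of $\zeta$ has an axis of symmetry $e$. During the first half, it is the direction of the displacement so far, or any direction if that displacement is zero. During the second half, it is $u$. At the start of a block, the law is invariant under all orthogonal maps.

We check (6). In every $L^q$, the variables $P_i-\lambda_i$ and $|g_i|^2-N$ are $O(\sqrt N)$. Also, $\kappa^2\asymp H/N$. Hence, in every $L^q$ and uniformly over histories,
$$\langle\zeta_i,e\rangle=O(\sqrt H),\qquad|\zeta_i|^2-N\kappa^2\lambda_i=O(\sqrt NH).$$
Given $(\zeta_1,u)$, the cross term $\langle\zeta_1,\zeta_2\rangle$ is $O(\sqrt H|\zeta_1|)$ in $L^q$. It is therefore $O(\sqrt NH)$, and (6) holds.

*Privacy and memory.* Given $F_t$, the noise $Z_t$ is the sum of the rest of one block and at most $1/H$ complete blocks. These summands are independent. By Lemma 4 and (18),
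$$\mathrm{mmse}(X|Y_t,F_t)\ge\frac{Nt}{1+t}-O\big((H^{3/2}+H^2)^2\big)\ge N\Big(\frac t{1+t}-\frac\varepsilon3\Big)$$
when the constant in the definition of $H$ is large. Rounding costs at most another $\varepsilon/3$.

Apply Lemma 3 with $\ell=2$. As in Appendix E, $p_0=O(H^j)$ for every fixed $j$. Also, $\|J\|_2\lesssim N/H\asymp N^{2/3}\varepsilon^{-1/3}$. Since $H\le\varepsilon^{1/4}$, a choice with $\log Q=O(L)$ makes the last loss at most $\varepsilon/3$, provided that $\varepsilon_0$ is small. Each draw is stored in $O(L)$ bits. ∎

## Appendix G: Proofs of Theorem 1 and Corollary 1

**The upper bound.** This follows from Theorem 3, because $N>\varepsilon^{-1/4}$ implies $\varepsilon^{-1/2}<N^{2/3}\varepsilon^{-1/3}$.

**A lower bound of order $N$.** Request level 1 twice, obtaining noises $Z$ and $Z'$. Before the second request, use Lemma 1 to write $X+Z=G+\rho$, with $G\sim\mathcal N(0,2I)$ independent of $\Pi$. Then $G-Z'=X+(Z-Z')-\rho$, so
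$$E|G-Z'|^2\le N(1+6\sqrt\varepsilon)^2\le\tfrac32N.$$
As in Step 5 of Appendix C, Fact 2 shows that the state between the two requests has expected length at least $\frac N2\log_2\frac43$.

**The full lower bound.** Take $\delta$ and $C_1$ from Theorem 2, with $C_1$ a power of two. Let $w$ be the power of two in $[N,2N)$. Put $B_0=\min\{\varepsilon^{-1/2},N^{2/3}\varepsilon^{-1/3}\}$, and let $C$ be a large constant.

If $B_0\le C\Lambda N$ or $M\le C\log(2N)$, then $B\lesssim NL$, and the previous bound suffices.

Otherwise, there is a power of two $n_0\asymp B_0/\Lambda$, with $n_0\ge C_1w$, such that (4) holds for all $n\le n_0$. Let $m$ be the largest power of two not exceeding $\min\{M/4,\ n_0/C_1\}$. Put
$$K=\min\{n_0/m,\ C_1w\},\qquad k=\min\{N,\ K/C_1\}.$$
Then $N\le mK\le n_0$ and $M\ge2(m+1)+\log_2K$. By Theorem 2, the memory is at least
$$km\gtrsim\min\{mN,\ n_0\}\gtrsim\min\{MN,\ B_0/L\}.$$
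Together with the bound of order $N$, this proves Theorem 1.

**The corollary.** At $\varepsilon=\min\{\varepsilon_0,\ 1/(M^2N(M+N))\}$, we have $B_0\ge MN$ and $L\lesssim\log(MN)$. Decreasing $\varepsilon$ cannot reduce the optimal memory. This proves the first claim.

For declared levels, use Algorithm 2 if $M>\varepsilon^{-1/2}$. Otherwise, cut time at the multiples of $1/N$ and at $1-t$ for each declared level $t$. Give each resulting block one Gaussian step whose variance per entry is the length of the block. There are at most $M+N$ draws, and no rounding is needed. Lemma 3 applies as it did for Algorithm 2, with $O(L)$ bits per draw. ∎
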